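# A short proof of global convergence for a QP-free algorithm for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Li and Zhang that every accumulation point of their QP-free algorithm for programs with complementarity constraints is a KKT point. The proof rests on one multiplier estimate and one symmetry identity. It uses three of their four assumptions: a $P_0$ condition, a rank condition, and boundedness, coercivity and strict complementarity along the run. Two misprints are corrected, and strict complementarity and the penalty test are taken in the form used in the original proof. For the penalty test as printed, we show that infeasible accumulation points can occur, and that the conclusion holds exactly at the feasible ones.

**Keywords:** Complementarity constraints; QP-free algorithm; Exact penalty; Global convergence

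## 1 Introduction

This paper concerns the mathematical program with complementarity constraints (MPCC)

$$
\min\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\qquad 0\le F(x,y)\perp y\ge 0, \tag{1}
$$

with $C^1$ data $f:\mathbb R^{n+m}\to\mathbb R$, $g:\mathbb R^{n+m}\to\mathbb R^{m_g}$ and $F:\mathbb R^{n+m}\to\mathbb R^m$. For its theory and applications, see [1].

QP-free methods, such as that of Panier, Tits and Herskovits [2], compute their search directions from linear systems. Bakhtiari and Tits [3] gave a primal–dual version with one barrier parameter per constraint. Tits et al. [4] treated equality constraints through the penalty of Mayne and Polak [5], with a simple update test. Working sets, in the spirit of [6], were added in [7, 8]. Li and Zhang [9] adapted this scheme to (1). Their main result [9, Theorem 1] says that its accumulation points are KKT points. We know of no other proof of that result.

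Our proof keeps the outline of [3, 4, 9]: the penalty parameter settles, and the step sizes cannot vanish near a nonstationary point. It is simpler in the following respects.

(a) One multiplier estimate gives a threshold above which the penalty parameter is never increased. This replaces the argument with normalized unbounded multipliers in [9, Lemma 3], and Assumption 4 of [9] is not used. The idea of getting such a threshold from linear independence goes back to [5].

(b) The symmetry identity that proves descent also bounds the search direction. Hence we never need the limiting coefficient matrix to be nonsingular, a fact asserted without proof in [9, Lemma 5].

(c) The line search is examined only at the limit point. Neither uniform Taylor estimates nor a separate treatment of the KKT points of the penalty problem is needed.

The theorem cannot be taken entirely as printed (see Example 1). At four places we follow what the proof in [9] uses: a sign in the rank condition (Remark 1), an exponent and the penalty test (Remark 2), and the meaning of strict complementarity (Remark 3). No result of [9] is used.

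## 2 Preliminaries and reformulation

Gradients are columns, and the gradient of a vector function is its transposed Jacobian.

**Definition 1** A feasible point $(x,y)$ of (1) is a *KKT point* of (1) if there are $\lambda,\omega,\mu$ with

$$
\nabla f+\nabla g\,\lambda-\nabla F\,\omega-\binom{0}{\mu}=0,\qquad 0\le -g\perp\lambda\ge0, \tag{2}
$$

such that $\omega_i=0$ if $F_i>0$, $\mu_i=0$ if $y_i>0$, and $\omega_i,\mu_i\ge0$ if $F_i=y_i=0$.

The Fischer–Burmeister function $\psi(y,v)=y+v-\sqrt{y^2+v^2}$ on $\mathbb R^2$ vanishes exactly when $y,v\ge0$ and $yv=0$. For $\varepsilon>0$, the smoothing used in [9] is

$$
\psi_\varepsilon(y,v)=\begin{cases}\psi(y,v),&\sqrt{y^2+v^2}\ge\varepsilon,\\[2pt] y+v-\dfrac{y^2+v^2}{2\varepsilon}-\dfrac\varepsilon2,&\text{otherwise.}\end{cases}
$$

It is $C^1$, with nonnegative gradient $(1,1)^{\mathrm T}-(y,v)^{\mathrm T}/\max\{\varepsilon,\sqrt{y^2+v^2}\}$.

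For $z=(x,y,v)\in\mathbb R^{n+2m}$, write $f(z)=f(x,y)$ and

$$
c(z)=\bigl(v-F(x,y),\ (\psi_\varepsilon(y_i,v_i))_{i=1}^m,\ g(x,y)\bigr),\qquad \xi(z)=\min_i\sqrt{y_i^2+v_i^2}.
$$

Note that $c(z)$ and $\nabla c(z)$ are the same for all $\varepsilon\le\xi(z)$. Let $\mathcal E$ index the first $2m$ components of $c$, let $\mathcal G$ index the others, and let $\tilde e$ be the indicator vector of $\mathcal E$. The smoothed problem and its penalty problem are

$$
\min\ f(z)\quad\text{s.t.}\quad c_{\mathcal E}(z)=0,\quad c_{\mathcal G}(z)\le0, \tag{3}
$$

$$
\min\ f_r(z):=f(z)-r\,\tilde e^{\mathrm T}c(z)\quad\text{s.t.}\quad c(z)\le0. \tag{4}
$$

The KKT pairs of (3) are the zeros of the continuous map

$$
\Phi(z,\lambda)=\bigl(\nabla f(z)+\nabla c(z)\lambda,\ \ c_{\mathcal E}(z),\ \ \min\{-c_{\mathcal G}(z),\lambda_{\mathcal G}\}\bigr).
$$

We denote the two partial derivatives of $\psi_\varepsilon$ at $(y_i,v_i)$ by $\psi_{y,i}$ and $\psi_{v,i}$.

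**Proposition 1** *If $z$ is a KKT point of (3) and $\xi(z)\ge\varepsilon$, then $v=F(x,y)$ and $(x,y)$ is a KKT point of (1).*

*Proof* We have $v=F$, $\psi(y_i,v_i)=0$ and $(y_i,v_i)\neq0$. So $(x,y)$ is feasible, and exactly one of $y_i,v_i$ is positive. Let $\omega,\pi,\lambda$ be the multipliers of the three blocks of $c$, and set $\mu_i=-\psi_{y,i}\pi_i$. Then (2) holds, and stationarity in $v$ gives $\omega_i=-\psi_{v,i}\pi_i$. Finally, $\psi_{v,i}=0$ if $v_i>0$, and $\psi_{y,i}=0$ if $y_i>0$. □

## 3 Description of the algorithm

The first two assumptions are made for every $z$ and every value of $\varepsilon$ used by the algorithm.

**Assumption 1** All principal minors of $N=\nabla_yF(x,y)$ are nonnegative, and $N_{J^*J^*}$ is nonsingular for $J^*=\{i:\psi_{y,i}=0\}$.

Put $D_y=\operatorname{diag}(\psi_{y,i})$, $D_v=\operatorname{diag}(\psi_{v,i})$ and

$$
U=\begin{pmatrix}-N&D_y\\ I&D_v\end{pmatrix}.
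$$

This matrix is nonsingular by a standard argument (cf. [10, 11]). Block elimination gives

$$
\pm\det U=\det(D_y+ND_v)=\sum_{J\subseteq\{1,\dots,m\}}\det N_{JJ}\prod_{i\in J}\psi_{v,i}\prod_{i\notin J}\psi_{y,i}.
$$

Every term is nonnegative, and the term $J=J^*$ is positive because $\psi_{y,i}=0$ forces $\psi_{v,i}=1$. Let $(U^{-1})_m$ be the leading $m\times m$ block of $U^{-1}$.

**Assumption 2** For $J=\{i:g_i=\max\{0,g_1,\dots,g_{m_g}\}\}$, the matrix

$$
\nabla_xg_J+\nabla_xF\,(U^{-1})_m\nabla_yg_J \tag{5}
$$

has full column rank.

**Proposition 2** *Let Assumptions 1–2 hold and let $g(x,y)\le0$. Then the gradients $\nabla c_i(z)$, taken over all $i\in\mathcal E$ and all active $i\in\mathcal G$, are linearly independent.*

*Proof* Here $J$ is the active set of $g$. Let $(\omega,\pi,\lambda_J)$ be the coefficients of a vanishing combination. Its $(y,v)$-part reads $U\binom\omega\pi=-\binom{\nabla_yg_J\lambda_J}{0}$, so $\omega=-(U^{-1})_m\nabla_yg_J\lambda_J$. Its $x$-part, $\nabla_xg_J\lambda_J-\nabla_xF\,\omega=0$, then puts $\lambda_J$ in the kernel of (5). Hence $\lambda_J=0$, and so $\omega=\pi=0$. □

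*Remark 1* In [9], (5) is printed with a minus sign. The condition is introduced there as the equivalent of the independence above [9, Proposition 3], and this requires the plus sign. For instance, if $F=g=x+y$ and $z=(-\varepsilon,\varepsilon,0)$, the gradients are dependent, while the printed matrix equals $2$.

Assumption 4 of [9] says that $\nabla c(z)\tilde e$ is not a nonnegative combination of active gradients when $c(z)\le0$ and $c_{\mathcal E}(z)\ne0$. This follows at once from Proposition 2. The condition comes from [4], where it is needed because less independence is assumed.

At iteration $k$, the functions $c$, $f_r$ and $\Phi$ are formed with $\varepsilon=\varepsilon_k$ and $r=r_k$. Given $z^k$, a symmetric matrix $H_k$, a vector $s^k>0$ and a working set $W_k\supseteq\mathcal E$, let $\mathrm{SLE}_k(u,h)$ be the following system in $(p,\mu)$, where $\mu_i=0$ for $i\notin W_k$:

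$$
H_kp+\nabla c(z^k)\mu=u,\qquad s_i^k\nabla c_i(z^k)^{\mathrm T}p+c_i(z^k)\mu_i=h_i\quad(i\in W_k). \tag{6}
$$

Eliminating $\mu$ leaves a system in $p$ with matrix

$$
\Lambda_k=H_k-\sum_{i\in W_k}\frac{s_i^k}{c_i(z^k)}\nabla c_i(z^k)\nabla c_i(z^k)^{\mathrm T}.
$$

So (6) is uniquely solvable when $\Lambda_k$ is defined and positive definite, and

$$
\Lambda_kp=u\quad\text{if }h=0. \tag{7}
$$

**Algorithm A** ([9])

*Step 0.* Choose $\alpha\in(0,\frac12)$; $\beta,\theta,\vartheta\in(0,1)$; $\tau>1$; $q>2$; $r_0,\varepsilon_0,C,\nu,\gamma_1,\dots,\gamma_4>0$; $\mathrm{tol}\ge0$; and $0<s_{\min}<s_{\max}$. Choose $z^0$ with $c(z^0)<0$ and $s^0$ with entries in $[s_{\min},s_{\max}]$. Set $k=0$.

*Step 1.* Let $\bar\lambda^k=\widehat\lambda^{k-1}-r_{k-1}\tilde e$ (with $\bar\lambda^0=s^0$) and $\rho_k=\|\Phi(z^k,\bar\lambda^k)\|^\vartheta$. Stop if $\rho_k\le\mathrm{tol}$ and $\xi(z^k)\ge\varepsilon_k$. Otherwise set
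$$W_k=\mathcal E\cup\{i\in\mathcal G:c_i(z^k)+\rho_k\ge0\}.$$

*Step 2.* Choose a symmetric $H_k$ such that $\Lambda_k\succ0$.

*Step 3.* (1) Let $(\widehat d^k,\widehat\lambda^k)$ solve $\mathrm{SLE}_k(-\nabla f_r(z^k),0)$.

(2) Apply the penalty test described below. If it calls for an update, set $r_{k+1}=\tau r_k$ and $\varepsilon_{k+1}=\varepsilon_k/2$, keep $z,s,H,W$ unchanged, increase $k$ by one and return to Step 3(1). We call this a *null iteration*. Otherwise set $r_{k+1}=r_k$.

(3) With $i$ ranging over $W_k$, compute

$$
\varpi_i^k=\min\bigl\{0,\,-(\max\{-\widehat\lambda_i^k,0\})^\nu-Cc_i(z^k)\bigr\},\qquad \delta_k=\|\widehat d^k\|^q+\|\varpi^k\|,
$$

$$
\zeta_k=\nabla f_r(z^k)^{\mathrm T}\widehat d^k-\sum_i\frac{\widehat\lambda_i^k\varpi_i^k}{s_i^k},\qquad b_k=\delta_k\sum_i\widehat\lambda_i^k+\sum_i\frac{\widehat\lambda_i^k\varpi_i^k}{s_i^k}.
$$

Set $\varrho_k=1$ if $b_k\le0$, and $\varrho_k=\min\{1,(1-\theta)|\zeta_k|/b_k\}$ otherwise.

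(4) Let $(d^k,\lambda^k)$ solve $\mathrm{SLE}_k(-\nabla f_r(z^k),\eta^k)$, where
$$\eta_i^k=(1-\varrho_k)\varpi_i^k-\varrho_k\delta_ks_i^k.$$

*Step 4.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$
c(z^k+td^k)<0,\qquad f_r(z^k+td^k)\le f_r(z^k)+\alpha t\nabla f_r(z^k)^{\mathrm T}d^k. \tag{8}
$$

*Step 5.* Set $z^{k+1}=z^k+t_kd^k$ and $s_i^{k+1}=\min\{\max\{\|d^k\|^2+s_{\min},\lambda_i^k\},s_{\max}\}$. Set $\varepsilon_{k+1}=\varepsilon_k$ if $\varepsilon_k\le\xi(z^{k+1})$, and $\varepsilon_{k+1}=\varepsilon_k/2$ otherwise. Increase $k$ by one and return to Step 1.

The penalty test is built from five conditions:

- (i) $\|\widehat d^k\|\le\gamma_1$;
- (ii) $\widehat\lambda_i^k\ge-\gamma_2$ for all $i$;
- (iii) $\widehat\lambda_i^k\le\gamma_3$ for some $i\le m$;
- (iv) $\widehat\lambda_{m+i}^k\le\gamma_4$ for some $i\le m$;
- (v) $\xi(z^k)<\varepsilon_k$.

We allow any test with the following two properties.

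**(P1)** An update occurs only if (i) and at least one of (iii)–(v) hold.

**(P2)** An update occurs whenever (i), (ii) and at least one of (iii), (iv) hold.

*Remark 2* The test printed in [9] asks for all of (i)–(v), so it satisfies (P1) but not (P2). However, Case I of the proof of [9, Theorem 1] uses (P2), which is also how the test of [4] works. The printed test is treated in Sect. 5. In addition, the exponent $q$ is missing from the formula for $\eta^k$ in [9, (22)]. We have restored it, in agreement with [9, (19), (38), (54)].

The next lemma contains the symmetry identity. Its case $u=-\nabla f_r(z^k)$ is the descent computation of [9, Lemma 2]. We shall also use it with $u=d^k$.

**Lemma 1** *Suppose that iteration $k$ is not null and $c(z^k)<0$. If $(p,\mu)$ solves $\mathrm{SLE}_k(u,0)$, then*

$$
u^{\mathrm T}d^k+\nabla f_r(z^k)^{\mathrm T}p=\sum_{i\in W_k}\frac{\mu_i\eta_i^k}{s_i^k}. \tag{9}
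$$

*Moreover, $\widehat\lambda_i^k\varpi_i^k\ge0$ for $i\in W_k$, and*

$$
-\zeta_k=(\widehat d^k)^{\mathrm T}\Lambda_k\widehat d^k+\sum_{i\in W_k}\frac{\widehat\lambda_i^k\varpi_i^k}{s_i^k},\qquad \nabla f_r(z^k)^{\mathrm T}d^k\le\theta\zeta_k\le0. \tag{10}
$$

*Proof* We drop the index $k$. Multiply $Hp+\nabla c\,\mu=u$ by $d$, multiply $Hd+\nabla c\,\lambda=-\nabla f_r$ by $p$, and subtract. This gives

$$
u^{\mathrm T}d+\nabla f_r^{\mathrm T}p=\sum_i\bigl(\mu_i\nabla c_i^{\mathrm T}d-\lambda_i\nabla c_i^{\mathrm T}p\bigr)=\sum_i\frac{\mu_i(\eta_i-c_i\lambda_i)+\lambda_ic_i\mu_i}{s_i},
$$

which is (9). Next, $\varpi_i\le0$, with equality when $\widehat\lambda_i\ge0$, so $\widehat\lambda_i\varpi_i\ge0$. The formula for $\zeta$ follows from (7) and shows that $\zeta\le0$. Finally, (9) with $u=-\nabla f_r$ gives

$$
\nabla f_r^{\mathrm T}d=\nabla f_r^{\mathrm T}\widehat d-\sum_i\frac{\widehat\lambda_i\eta_i}{s_i}=\zeta+\varrho b\le\zeta+(1-\theta)|\zeta|=\theta\zeta.\qquad\square
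$$

## 4 Global convergence

As in [9], we consider a run that produces an infinite sequence $\{z^k\}$.

**Assumption 3** The sequences $\{z^k\}$ and $\{H_k\}$ are bounded, there is $\sigma>0$ with $\Lambda_k\succeq\sigma I$ for all $k$, and every accumulation point $z^*$ is strictly complementary: $(y_i^*,v_i^*)\ne(0,0)$ for all $i$.

*Remark 3* In [9], strict complementarity is defined at feasible points of (1), in terms of $(y_i,F_i)$. It is applied to accumulation points in the form above, in the proof of [9, Lemma 4]. The two forms agree when $v^*=F(x^*,y^*)$. We make no claim about runs that accumulate at a point with $y_i^*=v_i^*=0<F_i(x^*,y^*)$.

Lemmas 2–4 are stated under Assumptions 1–3 and (P1).

**Lemma 2** *There are $k_0$ and $L$ such that, for all $k\ge k_0$, we have $\varepsilon_k\le\varepsilon_{k_0}\le\xi(z^k)$, and*

$$
\|\mu\|\le L\bigl(\|p\|+\|u\|+\|h\|\bigr) \tag{11}
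$$

*whenever $(p,\mu)$ satisfies $\mathrm{SLE}_k(u,h)$, except possibly for the equations indexed by $i\in\mathcal E$.*

*Proof* The sequence $\{\varepsilon_k\}$ is nonincreasing. If it tends to zero, the first claim holds because $\liminf\xi(z^k)>0$ by Assumption 3. Otherwise it is eventually constant, and the claim follows from Step 5.

For $k\ge k_0$ we may therefore evaluate $c(z^k)$ and $\nabla c(z^k)$ with the fixed parameter $\varepsilon_{k_0}$. Let $Z$ be the closure of $\{z^k\}$. It is compact, and $g\le0$ on it. By Proposition 2, the continuous function

$$
(z,\mu)\mapsto\|\nabla c(z)\mu\|+\sum_{i\in\mathcal G}|c_i(z)\mu_i|
$$

has no zero with $z\in Z$ and $\|\mu\|=1$. So it is at least $\kappa\|\mu\|$ for all $z\in Z$ and all $\mu$, with some $\kappa>0$. At $z=z^k$, the assumed equations bound it by a fixed multiple of $\|p\|+\|u\|+\|h\|$, since $H_k$, $s^k$ and $\nabla c(z^k)$ are bounded. □

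**Lemma 3** *There are only finitely many null iterations, and $r_k$ and $\varepsilon_k$ are eventually constant.*

*Proof* Consider a null iteration $k\ge k_0$. Condition (v) fails, so (P1) gives (i) and one of (iii), (iv). The pair $(\widehat d^k,\widehat\lambda^k-r_k\tilde e)$ satisfies $\mathrm{SLE}_k(-\nabla f(z^k),0)$, except for the equations indexed by $\mathcal E$. By (11),

$$
\|\widehat\lambda^k-r_k\tilde e\|\le L':=L\Bigl(\gamma_1+\sup_j\|\nabla f(z^j)\|\Bigr).
$$

Now (iii) or (iv) yields $r_k\le L'+\max\{\gamma_3,\gamma_4\}$. Each null iteration multiplies $r_k$ by $\tau>1$, so there are finitely many of them. By Lemma 2, Step 5 does not change $\varepsilon_k$ for $k\ge k_0$. □

After discarding finitely many iterations, we may assume that none is null, that $r_k=r$, $\varepsilon_k=\varepsilon\le\xi(z^k)$ and $c(z^k)<0$, and that (11) holds.

**Lemma 4** *The sequences $\{\widehat d^k\}$, $\{\widehat\lambda^k\}$, $\{d^k\}$ and $\{\lambda^k\}$ are bounded.*

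*Proof* By (7) and (11), the solution of $\mathrm{SLE}_k(u,0)$ satisfies

$$
\|p\|\le\|u\|/\sigma,\qquad\|\mu\|\le L(1+1/\sigma)\|u\|.
$$

Taking $u=-\nabla f_r(z^k)$ bounds $\widehat d^k$ and $\widehat\lambda^k$, and hence $\eta^k$. Taking $u=d^k$ and using (9), we get

$$
\|d^k\|^2\le\left(\frac{\|\nabla f_r(z^k)\|}{\sigma}+\frac{L(1+1/\sigma)\|\eta^k\|}{s_{\min}}\right)\|d^k\|.
$$

So $d^k$ is bounded, and (11) then bounds $\lambda^k$. □

**Theorem 1** *Let Algorithm A, with a test satisfying (P1) and (P2), generate an infinite sequence, and let Assumptions 1–3 hold. Then at every accumulation point $z^*=(x^*,y^*,v^*)$ we have $v^*=F(x^*,y^*)$, and $(x^*,y^*)$ is a KKT point of the MPCC (1).*

*Proof* We have $c(z^*)\le0$ and $\xi(z^*)\ge\varepsilon$. By Proposition 1, it suffices to show that $z^*$ is a KKT point of (3).

By Lemma 4, there is a subsequence along which $z^k\to z^*$, the set $W_k=W$ is constant, and $s^k$ and all the quantities of Steps 1–3 converge. We mark their limits by a star. If $\rho^*=0$, then $\Phi(z^*,\bar\lambda^*)=0$ and we are done. So let $\rho^*>0$. Then $W$ contains every index $i$ with $c_i(z^*)=0$.

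A. *We show that $\zeta^*=0$.* By (8) and (10),

$$
f_r(z^{k+1})-f_r(z^k)\le\alpha\theta t_k\zeta_k\le0
$$

for all $k$. Since $f_r(z^k)$ is bounded, $t_k\zeta_k\to0$.

Suppose that $\zeta^*<0$. Then $(\widehat d^*,\varpi^*)\ne0$, so $\delta^*>0$. Also $\varrho^*>0$, because $b_k$ is bounded. Passing to the limit in (10) and in the system of Step 3(4) gives

$$
\nabla f_r(z^*)^{\mathrm T}d^*<0,\qquad \nabla c_i(z^*)^{\mathrm T}d^*=\frac{\eta_i^*}{s_i^*}\le-\varrho^*\delta^*<0\quad\text{whenever }c_i(z^*)=0.
$$

Hence some $t=\beta^j$ satisfies all the inequalities (8) strictly, with $(z^*,d^*)$ in place of $(z^k,d^k)$. By continuity, the same $t$ satisfies (8) for all large $k$ in the subsequence. For these $k$ we have $t_k\ge t$, which contradicts $t_k\zeta_k\to0$.

B. *We show that $(z^*,\widehat\lambda^*)$ is a KKT pair of (4).* Since $\zeta^*=0$ and $\Lambda_k\succeq\sigma I$, (10) gives $\widehat d^*=0$ and $\widehat\lambda_i^*\varpi_i^*=0$ for $i\in W$. The system of Step 3(1) then yields

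$$
\nabla f(z^*)+\nabla c(z^*)(\widehat\lambda^*-r\tilde e)=0,\qquad c_i(z^*)\widehat\lambda_i^*=0\quad\text{for all }i. \tag{12}
$$

If $\widehat\lambda_i^*<0$, then $i\in W$ and $c_i(z^*)=0$, so $\widehat\lambda_i^*\varpi_i^*=|\widehat\lambda_i^*|^{1+\nu}\neq0$, a contradiction. Thus $\widehat\lambda^*\ge0$.

C. *We show that $c_{\mathcal E}(z^*)=0$.* By part B, conditions (i) and (ii) hold for all large $k$ in the subsequence. No update occurs, so by (P2) both (iii) and (iv) fail. Therefore $\widehat\lambda_i^*\ge\min\{\gamma_3,\gamma_4\}>0$ for $i\in\mathcal E$, and (12) gives $c_{\mathcal E}(z^*)=0$.

Thus $(z^*,\widehat\lambda^*-r\tilde e)$ is a KKT pair of (3). □

## 5 An example and the printed penalty test

In this section an update occurs exactly when all of (i)–(v) hold, as printed in [9]. The iterates may then stay away from the feasible set.

**Example 1** Let $n=m=m_g=1$ and

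$$
f=x^2+(y+10)^2,\qquad F=y+1,\qquad g=x-1.
$$

Assumption 1 holds, and Assumption 2 holds with either sign in (5). By Remark 1, Assumption 4 of [9] holds too. Take $z^0=(0,-10,-10)$, $r_0=\varepsilon_0=1$, $\mathrm{tol}<1$ and $H_k=I$. With $\varepsilon=1$, let

$$
\Omega=\{z:c(z)<0,\ f_1(z)<36\}.
$$

Then $z^0\in\Omega$, since $f_1(z^0)=21+10\sqrt2$. On $\Omega$ we have $f_1\ge x^2+(y+10)^2+|v-y-1|$. So $\Omega$ is bounded, and $y<-4$ and $v<-3$ on it.

Suppose that $z^k\in\Omega$ and $r_k=\varepsilon_k=1$. The algorithm does not stop, because $|\psi(y^k,v^k)|>1$. No update occurs, because (v) fails. Also $\Lambda_k\succeq I$ and $\partial f_1/\partial v\le-1$, so $\widehat d^k\ne0$ by (7). By (10), $d^k$ is a strict descent direction, and Step 4 terminates. Hence $z^{k+1}\in\Omega$ and $r_{k+1}=\varepsilon_{k+1}=1$.

By induction, the run is infinite and stays in $\Omega$. Every accumulation point has $y^*\le-4$. Thus both $(y^*,v^*)$ and $(y^*,F(x^*,y^*))$ are nonzero, and Assumption 3 holds. Yet no accumulation point is feasible for (1).

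Infeasibility is the only way in which the printed test can fail.

**Corollary 1** *Let Algorithm A generate an infinite sequence with the printed test, or with any test satisfying (P1), and let Assumptions 1–3 hold. An accumulation point $z^*$ satisfies the conclusion of Theorem 1 if and only if $(x^*,y^*)$ is feasible for (1).*

*Proof* Necessity is clear. Property (P2) was used only in part C above, so it suffices to derive $c_{\mathcal E}(z^*)=0$ from (12) and feasibility. The $v_i$-component of (12) is

$$
(\widehat\lambda_i^*-r)+(\widehat\lambda_{m+i}^*-r)\psi_{v,i}=0.
$$

Suppose that $v_i^*<F_i(x^*,y^*)$. Then $\widehat\lambda_i^*=0$, so $\psi_{v,i}>0$ and $\widehat\lambda_{m+i}^*>r$. The second inequality gives $\psi(y_i^*,v_i^*)=0$, and the first then gives $v_i^*=0<y_i^*$. So $y_i^*$ and $F_i(x^*,y^*)$ are both positive, contrary to feasibility. Hence $v^*=F(x^*,y^*)$, and feasibility gives $\psi(y_i^*,v_i^*)=0$ for all $i$. □

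Since [9] defines strict complementarity only at feasible points, one may read feasibility of the accumulation points into Assumption 3. Under that reading, Corollary 1 proves the theorem with the printed test unchanged.

## 6 Conclusions

With the conventions of Remarks 1–3, the convergence theorem of Li and Zhang follows from Assumptions 1–3. The estimate (11) bounds the penalty parameter and the multipliers. The identity (9) gives descent and bounds the search direction. One passage to the limit completes the proof. With the penalty test as printed, the conclusion holds exactly at the feasible accumulation points, and infeasible ones can occur.
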